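\documentclass[onecolumn,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,amsfonts}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Approximating the Strong Data Processing Constant\\ for R\'enyi Divergence in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong data processing constant $\eta_\alpha(\mu,K)$ for R\'enyi divergence is the value of a non-convex optimization problem, and its known comparisons with the $\chi^2$ constant deteriorate as the alphabet grows. We show that at order two it admits an efficient approximation whose quality does not depend on the alphabet. Given a distribution $\mu$ and a finite channel $K$ with rational entries, a randomized algorithm returns, in expected polynomial time, a lower bound on $\eta_2(\mu,K)$ which with probability at least $2/3$ is no smaller than $\eta_2(\mu,K)^{800}$. It thus determines $\log(1/\eta_2)$ up to an absolute constant factor. Two further randomized polynomial-time approximations follow. For $1<\alpha<\infty$, the gap $1-\eta_\alpha(\mu,K)$ is approximated within a factor depending only on $\alpha$. The log-Sobolev constant of a finite irreducible reversible Markov chain is approximated within an absolute constant factor. The algorithm broadcasts a symbol on a small tree and tests the level sets of the resulting posterior densities.
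\end{abstract}

\section{Introduction}

A noisy channel makes distributions harder to tell apart, and a strong data processing inequality (SDPI) says by how much \cite{ag76,raginsky}. For the R\'enyi divergence
\begin{equation}
 D_\alpha(\nu\|\mu):=\frac{1}{\alpha-1}\log\ex_\mu\Big[\Big(\frac{d\nu}{d\mu}\Big)^{\alpha}\Big],\qquad 1<\alpha<\infty,
\end{equation}
the SDPI constant of a channel $K$ at an input distribution $\mu$ is
\begin{equation}
 \eta_\alpha(\mu,K):=\sup_{\nu\neq\mu}\frac{D_\alpha(\nu K\|\mu K)}{D_\alpha(\nu\|\mu)}.
 \label{eq:def}
\end{equation}
It is used in coding theory \cite{aho}, in converse bounds for communication \cite{me26}, and in the study of Markov chains \cite{veg26}. Each of these uses requires an estimate of the supremum.

Jin, Esposito and Gastpar \cite{jeg24} proved that $\eta_\alpha(\mu,K)\geq\eta_{\chi^2}(\mu,K)$, where the right-hand side is the SDPI constant of the $\chi^2$-divergence and is simply an eigenvalue. They also showed that for $\alpha=2$ the supremum can be sought on the boundary of the simplex. This gives a formula for binary inputs, and they pointed to arbitrary channels as a goal. Vandenbroucque, Esposito and Gastpar \cite{veg26} extended the boundary property to $\alpha\geq2$, and they reduced the distribution-independent constant $\sup_\mu\eta_\alpha(\mu,K)$ to pairs of input letters. For a fixed $\mu$ on $n$ letters, however, one still has to search exponentially many faces. The comparison $\eta_2\leq\eta_{\chi^2}/\mu_*$ of \cite{veg26}, where $\mu_*:=\min_x\mu(x)$, leaves a factor of at least $n$ between the two bounds.

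The same difficulty is familiar for the log-Sobolev constant of a reversible Markov chain. Diaconis and Saloff-Coste \cite{dsc96} showed that the $L^2$ mixing time determines it up to a factor $O(\log\log(1/\mu_*))$. This is the best polynomial-time guarantee of which we are aware. Hermon and Peres \cite{hp18} characterized it up to an absolute constant, but by a minimum over all subsets of the state space. Convex relaxations of the spectral profile \cite{rst10} lose an unbounded factor, and the sum-of-squares certificates of \cite{ff24} are not known to give a constant factor in polynomial time. For general linear operators, the related $2\to4$ norm has no polynomial-time constant-factor approximation under the Exponential Time Hypothesis \cite{bbhksz}.

In this paper we show that a random list of polynomial size contains enough test distributions to determine $\log(1/\eta_2)$ up to an absolute constant. For every finite pair $(\mu,K)$ with rational entries, a randomized algorithm with polynomial expected running time outputs a number $\hat\eta$ such that
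\begin{equation}
 \eta_2(\mu,K)^{800}\leq\hat\eta\leq\eta_2(\mu,K).
\end{equation}
The second inequality always holds, and the first holds with probability at least $2/3$ (Theorem~\ref{thm:main}). We deduce randomized approximations of $1-\eta_\alpha(\mu,K)$, for $1<\alpha<\infty$, within a factor depending only on $\alpha$ (Corollary~\ref{cor:alpha}), and of the log-Sobolev constant within an absolute factor (Corollary~\ref{cor:lsi}). The constants have not been optimized. What matters is that they do not depend on $n$, $\mu$ or $K$.

The list comes from broadcasting on a tree. If contraction is poor, belief propagation has a non-constant fixed point. We cannot compute this fixed point, but tilting by it changes only the law of the leaves, and not the posteriors given the leaves. We prove that under the tilted law, some posterior reveals the poor contraction with sufficient probability. The tree needed for this is so small that the untilted process imitates the tilted one with inverse-polynomial probability.

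Several ingredients have precedents. Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{gsv15} related induced matrix norms to fixed points of tree recursions. The balance between branching and loss of information is the subject of \cite{ekps}. Bhaskara et al.\ \cite{bccfv} found dense subgraphs by enumerating the leaves of trees of bounded size.

\section{Preliminaries and Notations}

The input alphabet $\XX$ has $n\geq2$ letters, and the output alphabet is finite. We assume that $\mu$ and $\mu K$ are strictly positive, which amounts to deleting unused letters. Logarithms are natural. Inner products, norms and unmarked expectations refer to $\mu$, and $\|T\|$ is the operator norm on $L^2(\mu)$.

A \emph{density} is a function $f\geq0$ with $\ex f=1$. We write $D(f):=\log\|f\|_2^2=D_2(f\mu\|\mu)$. The \emph{level sets} of $f$ are the sets $\{f>t\}$ other than $\emptyset$ and $\XX$. There are fewer than $n$ of them.

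We call a Markov kernel $T$ on $\XX$ \emph{positive} if it is self-adjoint and positive semidefinite on $L^2(\mu)$. Its largest eigenvalue on mean-zero functions is denoted by $\lambda(T)$. For a density $f\neq1$ and a set $\emptyset\neq A\subsetneq\XX$, put
\begin{equation}
 \rho_T(f):=\frac{\log\ip{f}{Tf}}{D(f)}\in[0,1],\qquad \rho_T(A):=\rho_T\big(\one_A/\mu(A)\big).
\end{equation}
Let $K^*(x|y)=\mu(x)K(y|x)/\mu K(y)$ be the adjoint channel. The kernel $S:=KK^*$ is positive. If $\nu=f\mu$, then $K^*f$ is the density of $\nu K$ with respect to $\mu K$, so that $D_2(\nu K\|\mu K)=\log\ip{f}{Sf}$. Therefore
\begin{equation}
 \eta_2(\mu,K)=\sup_{f\neq1}\rho_S(f)\ \geq\ \eta_{\chi^2}(\mu,K)=\lambda(S),
 \label{eq:basic}
\end{equation}
where the inequality is \cite[Theorem 1]{jeg24}.

\begin{lem}\label{lem:basic}
Let $T,T'$ be positive kernels, $f\neq1$ a density, and $m\geq1$ an integer.
\begin{enumerate}
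\item[(a)] $\rho_T(f)\leq1-(1-\lambda(T))\mu_*$. If $D(f)\leq1$, then also $\rho_T(f)^2\leq\lambda(T)$.
\item[(b)] $|\rho_T(f)-\rho_{T'}(f)|\leq\|T-T'\|/\mu_*$.
\item[(c)] $1-\rho_{T^m}(f)\leq m(1-\rho_T(f))$.
\item[(d)] If $m=1$ or $m$ is even, then $\rho_{S^m}(f)\leq\eta_2(\mu,K)^{m/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $D=D(f)$, $\lambda=\lambda(T)$, $\rho=\rho_T(f)$ and $x=\|f-1\|_2^2=e^D-1$. Then $1+x\leq1/\mu_*$ and
\[
 1\leq\ip{f}{Tf}=1+\ip{f-1}{T(f-1)}\leq1+\lambda x.
\]
Hence $(1-\rho)D\geq(1-\lambda)x/(1+x)\geq(1-\lambda)\mu_*D$. If $D\leq1$, then $\lambda\geq(e^{\rho D}-1)/(e^D-1)\geq\rho^2$, because $(e^t-1)/t^2$ decreases on $(0,1]$. This proves (a). In (b), the two numerators differ by at most $\|T-T'\|x$, and $x\leq(1+x)\log(1+x)\leq D/\mu_*$. Part (c) is Jensen's inequality for the spectral measure of $f$:
\[
 \ip{f}{T^mf}/\|f\|_2^2\geq\big(\ip{f}{Tf}/\|f\|_2^2\big)^m.
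\]
Part (d) is clear for $m=1$. For $m=2\ell$ we have $\log\ip{f}{S^mf}=D(S^\ell f)$. Each application of $S$ multiplies $D$ by at most $\eta_2(\mu,K)$, by the SDPI for $K$ and data processing for $K^*$.
\end{proof}

\section{Lower bounds from broadcasting on trees}

Throughout this section $T$ is a positive kernel. We aim to find a set $A$ for which $\rho_T(A)$ is not too small, knowing only that some density has a large ratio.

Fix integers $r\geq2$ and $k\geq0$. Take two complete $r$-ary trees of depth $k$, and join their roots $o$ and $o'$ by an edge. Both roots have depth zero, and the vertices of depth $k$ are the leaves. Let $p(v)$ be the parent of $v$, with $p(o)=o'$ and $p(o')=o$. In the \emph{$(r,k)$-experiment} we draw $X_o\sim\mu$ and propagate it along the edges, using $T$ independently on each edge. Call the resulting law $\bP$. By reversibility, starting from any other vertex gives the same law.

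Let $U_v$ be the list of symbols at the leaves below $v$, with $U_v=X_v$ for a leaf. Let $g_v$ be the density of $X_v$ given $U_v$ under $\bP$. Then $g_v=\one_{\{X_v\}}/\mu(X_v)$ at a leaf, and elsewhere
\begin{equation}
 g_v\ \propto\prod_{c\text{ child of }v}Tg_c .
\end{equation}
The densities of $X_o$ and $X_{o'}$ given all the leaves are $h_o\propto g_o\,Tg_{o'}$ and $h_{o'}\propto g_{o'}\,Tg_o$. The \emph{test densities} of the experiment are $h_o$, $h_{o'}$, and the densities $g_v$ and $Tg_v$ for $v\neq o,o'$.

Given $0<\beta<1$, we say that a density $g$ is \emph{$\beta$-regular} if
\begin{equation}
 \ip{g^{s}}{T(g^{s})}\leq1,\qquad s:=1-\beta.
\end{equation}
This is a hypercontractive inequality for a single function. By the Cauchy--Schwarz inequality, any two $\beta$-regular densities satisfy
\begin{equation}
 \sum_{x,y}\mu(x)T(y|x)\,g(x)^sg'(y)^s\leq1.
 \label{eq:pair}
\end{equation}
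We first show that a failure of regularity yields a lower bound on $\sup\rho_T$. The argument is a truncation of the kind used in Marcinkiewicz interpolation.

\begin{lem}\label{lem:level}
Let $0<\beta\leq1/720$ and $\varepsilon=\beta^5$. If $\lambda(T)\leq\varepsilon$, and $\rho_T(A)\leq\varepsilon$ for every level set $A$ of a density $g$, then $g$ is $\beta$-regular.
\end{lem}
\begin{proof}
Put $V=\ex\min\{(g-1)^2,|g-1|\}\leq2$. The convex function $\phi(x)=1+s(x-1)-x^s$ satisfies $\phi(1)=\phi'(1)=0$, and $\phi''\geq\beta/8$ on $(0,2]$. Thus $\phi(x)\geq\frac{\beta}{16}\min\{(x-1)^2,|x-1|\}$ for all $x\geq0$, and
\begin{equation}
 (\ex g^s)^2\leq\ex g^s\leq1-\beta V/16.
 \label{eq:mean}
\end{equation}
The formula $[F]^2=\ip{F}{TF}-(\ex F)^2$ defines a seminorm. Write $g^s=F_1+F_2$, where
\[
 F_1=\min\{g,2\}^s,\qquad F_2=\int_2^\infty s\,t^{-\beta}\one_{\{g>t\}}\,dt.
\]
Since $|F_1-1|\leq\min\{|g-1|,1\}$, we have $[F_1]^2\leq\varepsilon V$. For $A=\{g>t\}$ with $t\geq2$ we have $\mu(A)\leq2V/t$. If $A$ is not empty, then
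\[
 [\one_A]^2\leq\mu(A)^2\big(\mu(A)^{-\varepsilon}-1\big)\leq\frac{\varepsilon}{\beta}\,\mu(A)^{2-\beta},
\]
where we used $x^\varepsilon-1\leq\frac\varepsilon\beta(x^\beta-1)$. Consequently,
\[
 [F_2]\leq\sqrt{\varepsilon/\beta}\,(2V)^{1-\beta/2}\int_1^\infty t^{-1-\beta/2}\,dt\leq\sqrt{32\,\varepsilon V/\beta^3}.
\]
It follows that $[g^s]^2\leq45\,\varepsilon V/\beta^3\leq\beta V/16$. Adding Eq.~\eqref{eq:mean} gives the claim.
\end{proof}

The next theorem is the core of the paper. It says that a failure of hypercontractivity, wherever it is located in the simplex, shows up in the experiment. Define
\begin{equation}
 M_r(T):=\max\big\{\ip{f}{Tf}:\ f\geq0,\ \|f\|_{1+1/r}=1\big\}.
\end{equation}

\begin{thm}\label{thm:tree}
Let $T$ be a positive kernel on $n$ letters with $\lambda(T)<1$. Let $r\geq2$ be an integer, let $0<\beta\leq1/(32r^3)$, and assume that $M_r(T)\geq2e^{50r}$. Then at least one of the following holds.
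\begin{enumerate}
\item[(i)] The density of some point mass is not $\beta$-regular.
\item[(ii)] For some $k\geq1$ with $10\,r^{k-1}\leq\beta\log n$, the $(r,k)$-experiment produces, with probability at least $n^{-41r^3\beta}$, a test density that is not $\beta$-regular.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: a tilted law.} Let $f$ attain $M:=M_r(T)$. The first-order conditions give $Tf\leq Mf^{1/r}$, with equality where $f>0$. As $Tf\geq0$, equality holds everywhere. Hence $T$ cannot leave the zero set of $f$, and this set is empty because $\lambda(T)<1$. So $u:=f^{1/r}$ is strictly positive and
\begin{equation}
 T(u^r)=Mu,\qquad \ex u^{r+1}=1.
\end{equation}
Define a distribution and a Markov kernel by
\[
 \pi(x)=\mu(x)u(x)^{r+1},\qquad \tilde T(y|x)=\frac{T(y|x)u(y)^r}{Mu(x)}.
\]
The joint law
\begin{equation}
 \pi(x)\tilde T(y|x)=\mu(x)T(y|x)\,u(x)^ru(y)^r/M
 \label{eq:edge}
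\end{equation}
is symmetric. Let $\bQ$ be the law of the broadcast with $(\pi,\tilde T)$ in place of $(\mu,T)$. The depth $k$ will be chosen in Step 4. In $d\bQ/d\bP$, each vertex receives a factor $u^r$ from the edge to its parent and a factor $u^{-1}$ from the edge to each child. If $E$ is the number of edges and $L_v:=\log u(X_v)$, this gives
\begin{equation}
 \log\frac{d\bQ}{d\bP}=r\sum_{v\text{ leaf}}L_v-E\log M.
 \label{eq:llr}
\end{equation}
Until Step 6, all probabilities refer to $\bQ$. The densities $g_v,h_o,h_{o'}$ remain the same functions of the leaves as before.

\emph{Step 2: information densities.} Set
\[
 i_v=\log\frac{\bQ(X_v|U_v)}{\pi(X_v)},\qquad
 j_v=\log\frac{\bQ(X_{p(v)}|U_v)}{\pi(X_{p(v)})},\qquad
 z=\log\frac{\bQ(U_o,U_{o'})}{\bQ(U_o)\bQ(U_{o'})}.
\]
Apply the cancellation behind Eq.~\eqref{eq:llr} to the subtree below $v$. Apart from factors depending only on $U_v$, a single factor $u(X_v)$ remains. Therefore
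\begin{equation}
 \bQ(X_v=x|U_v)=\mu(x)u(x)g_v(x)/Z_v,\qquad Z_v:=\ip{u}{g_v}.
 \label{eq:post}
\end{equation}
Multiplying by $\tilde T(y|x)$, we find that the law of $(X_v,X_{p(v)})$ given $U_v$ has the density
\[
 q_v(x,y)=g_v(x)u(y)^r/(MZ_v)
\]
with respect to $\mu(x)T(y|x)$. Its two marginals yield
\begin{align}
 \log g_v(X_v)&=i_v+rL_v+\log Z_v,\label{eq:i}\\
 \log Tg_v(X_{p(v)})&=j_v+L_{p(v)}+\log M+\log Z_v.\label{eq:j}
\end{align}
By Eq.~\eqref{eq:llr}, conditional laws given all the leaves are the same under $\bP$ and $\bQ$. Let $q_*$ be the density of $(X_o,X_{o'})$ given all the leaves, again with respect to $\mu(x)T(y|x)$. Bayes' rule under $\bQ$ gives, with $\Sigma:=L_o+L_{o'}$,
\begin{align}
 \log q_*(X_o,X_{o'})&=r\Sigma-\log M+i_o+i_{o'}-z,\label{eq:q}\\
 \log h_o(X_o)&=(r+1)L_o+i_o+j_{o'}-z,\label{eq:h}
\end{align}
and symmetrically for $h_{o'}$.

For $v\neq o,o'$, define
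\[
 \xi_v=\log\frac{g_v(X_v)^s\,\big(Tg_v(X_{p(v)})\big)^s}{q_v(X_v,X_{p(v)})}
\]
if $g_v$ and $Tg_v$ are both $\beta$-regular, and $\xi_v=-\infty$ otherwise. Likewise, define
\[
 \xi_*=\log\frac{h_o(X_o)^s\,h_{o'}(X_{o'})^s}{q_*(X_o,X_{o'})}
\]
if $h_o$ and $h_{o'}$ are both $\beta$-regular, and $\xi_*=-\infty$ otherwise. When these variables are finite, Eqs.~\eqref{eq:i}--\eqref{eq:h} give
\begin{align}
 \xi_v&=sj_v-\beta i_v-r\beta L_v-(r-s)L_{p(v)}+2s\log Z_v+(1+s)\log M,\label{eq:xi}\\
 \xi_*&=\big(1-(r+1)\beta\big)\Sigma-\beta(i_o+i_{o'})+(2s-1)(j_o-z)+\beta j_o+sj_{o'}+\log M.\label{eq:xistar}
\end{align}

\emph{Step 3: variables with exponential upper tails.} Call a random variable $\zeta$ \emph{light} if $\ex_\bQ e^\zeta\leq1$. Such a variable satisfies $\bQ(\zeta>t)\leq e^{-t}$. The following variables are light.
\begin{itemize}
\item For every $v$, the variable $L_v-rL_{p(v)}$. By Eq.~\eqref{eq:edge}, its exponential has mean $1/M$.
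\item For a leaf $v$, the variable $i_v-\log n$, since $i_v=-\log\pi(X_v)$.
\item For a vertex $v$ with children $c$, the variable $i_v-\sum_cj_c$. The $U_c$ are independent given $X_v$, so its exponential equals $\prod_c\bQ(U_c)/\bQ(U_v)$.
\item For $v\neq o,o'$, the variable $-\log Z_v$. Averaging Eq.~\eqref{eq:post} gives $\ex_\bQ[g_v(x)/Z_v]=u(x)^r$, and so $\ex_\bQ[1/Z_v]=\ex u^r\leq1$.
\item The variables $\xi_v$ and $\xi_*$. Condition on $U_v$, respectively on all the leaves, and apply Eq.~\eqref{eq:pair}.
\item The variables $-j_o$, $-j_{o'}$ and $z-j_o$. Their exponentials are the likelihood ratios
\[
 \frac{\bQ(U_o)}{\bQ(U_o|X_{o'})},\qquad\frac{\bQ(U_{o'})}{\bQ(U_{o'}|X_{o})},\qquad\frac{\bQ(U_o|U_{o'})}{\bQ(U_o|X_{o'},U_{o'})}.
\]
\end{itemize}
Attach each variable to the vertex that indexes it, and attach $\xi_*$ to $o$. No vertex receives more than five.

\emph{Step 4: choice of the depth.} The law of $\Sigma$ does not depend on $k$, and $\ex_\bQ e^{-r\Sigma}=1/M$ by Eq.~\eqref{eq:edge}. Thus $\bQ(\Sigma\geq50)\geq1-e^{50r}/M\geq1/2$. Splitting $[50,\infty)$ dyadically, we find $w=5\cdot2^\ell$ with $\ell\geq0$ such that
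\[
 \bQ(10w\leq\Sigma<20w)\geq2^{-\ell-2}=\frac{5}{4w}\geq12e^{-w}.
\]
Let $k$ be the smallest non-negative integer with
\begin{equation}
 \beta(2r\beta)^k\log n\leq2w.
 \label{eq:k}
\end{equation}
Let $\GG$ be the event that $10w\leq\Sigma<20w$ and that, for all $t$, every variable attached to a vertex of depth $t$ is at most $r^tw$. There are $2r^t$ vertices of depth $t$, and
\[
 10\sum_{t\geq0}r^te^{-r^tw}\leq\frac{10e^{-w}}{(1-e^{-w})^2}\leq11e^{-w}.
\]
Hence $\bQ(\GG)\geq e^{-w}$.

\emph{Step 5: on $\GG$, some test density is not regular.} Suppose that $\GG$ occurs and that all test densities are $\beta$-regular. Then Eqs.~\eqref{eq:xi} and \eqref{eq:xistar} apply. From $L_o\leq rL_{o'}+w$ we get $(r+1)L_o\leq r\Sigma+w$, so $L_o\leq20w$. The same holds for $o'$. By induction on the depth $t$ of $v$,
\begin{equation}
 L_v\leq20(2r)^tw.
 \label{eq:L}
\end{equation}
This bound uses only the event $\GG$. For $v$ of depth $t+1$, Eq.~\eqref{eq:xi} and $M\geq1$ now give
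\begin{align*}
 sj_v&\leq\beta i_v+20r\beta(2r)^{t+1}w+20r(2r)^tw+3r^{t+1}w\\
 &\leq\beta i_v+24r(2r)^tw,
\end{align*}
since $40r\beta\leq1$. Let $a_t$ be the maximum of $0$ and of the $i_v$ at depth $t$. Summing over the children of a vertex, and using $s\geq255/256$, we obtain
\[
 a_t\leq\frac rs\big(\beta a_{t+1}+24r(2r)^tw\big)+r^tw\leq2r\beta\,a_{t+1}+25r^2(2r)^tw,\qquad t<k.
\]
At the leaves, $a_k\leq\log n+r^kw$. Since $4r^2\beta\leq1/16$, iteration gives
\[
 a_0\leq(2r\beta)^k\log n+25r^2w\sum_{t\geq0}(4r^2\beta)^t\leq(2r\beta)^k\log n+27r^2w.
\]
By Eq.~\eqref{eq:k} and $r^2\beta\leq1/64$, we have $\beta a_0\leq2.5\,w$. In Eq.~\eqref{eq:xistar}, each of $j_o-z$, $j_o$ and $j_{o'}$ is at least $-w$, and their coefficients are positive with sum $2s$. Also $(r+1)\beta\leq0.02$. Therefore
\[
 w\geq\xi_*\geq9.8\,w-5w-2w,
\]
which is a contradiction.

\emph{Step 6: return to $\bP$.} If $k=0$, the test densities are point masses, and (i) holds because $\GG$ is not empty. Let $k\geq1$. By minimality of $k$,
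\begin{equation}
 10\leq2w<\beta(2r\beta)^{k-1}\log n.
 \label{eq:min}
\end{equation}
As $2r\beta\leq1/r$, this implies $10\,r^{k-1}\leq\beta\log n$. On $\GG$, Eqs.~\eqref{eq:llr} and \eqref{eq:L} bound $\log(d\bQ/d\bP)$ by $40r(2r^2)^kw$. Using Eq.~\eqref{eq:min} once more,
\[
 \log\frac1{\bP(\GG)}\leq41r(2r^2)^kw\leq41r^3\beta\,(4r^3\beta)^{k-1}\log n\leq41r^3\beta\log n.
\]
This proves (ii).
\end{proof}

Theorem~\ref{thm:tree} requires a large value of $M_r(T)$. Tensor powers remove this requirement. They appear only in the analysis.

\begin{cor}\label{cor:sets}
Let $r\geq2$ be an integer and $\varepsilon_r:=(5r)^{-25}$. Let $T$ be a positive kernel for which some density $f$ has $D(f)\geq1$ and $\rho_T(f)\geq3/r$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] $\lambda(T)>\varepsilon_r$.
\item[(ii)] $\rho_T(\{x\})>\varepsilon_r$ for some $x\in\XX$.
\item[(iii)] For some $k\geq1$ with $r^{k+2}\leq\log n$, with probability at least $1/(n\log n)$, a test density of the $(r,k)$-experiment has a level set $A$ with $\rho_T(A)>\varepsilon_r$.
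\end{enumerate}
\end{cor}
\begin{proof}
Assume that (i) fails. H\"older's inequality gives $\|f\|_{1+1/r}^2\leq e^{2D(f)/(r+1)}$, so $M_r(T)\geq e^{1/r}$. Put $N=51r^2$ and $\beta=(5r)^{-5}$. The kernel $T^{\otimes N}$ is positive on $n^N$ letters, and $\lambda(T^{\otimes N})=\lambda(T)<1$. Product functions show that $M_r(T^{\otimes N})\geq e^{51r}\geq2e^{50r}$. So Theorem~\ref{thm:tree} applies to $T^{\otimes N}$.

The experiment for $T^{\otimes N}$ consists of $N$ independent experiments for $T$. Its test densities are the tensor products of theirs, and a tensor product of $\beta$-regular densities is $\beta$-regular. Thus the first case of Theorem~\ref{thm:tree} gives a point mass on $\XX$ that is not $\beta$-regular.

In the second case, $10\,r^{k-1}\leq\beta N\log n$ implies $600\,r^{k+2}\leq\log n$, and in particular $N\leq\log n$. Moreover $41r^3\beta N\leq1$. By the union bound, a single experiment for $T$ produces a test density that is not $\beta$-regular with probability at least $1/(nN)$. In either case, Lemma~\ref{lem:level} supplies the required set.
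\end{proof}

\section{Approximation of $\eta_2(\mu,K)$}

In this section the entries of $\mu$ and $K$ are rational numbers written in binary. Running times are counted in bit operations.

\begin{thm}\label{thm:main}
There is a randomized algorithm which, given a finite pair $(\mu,K)$ with rational entries, runs in expected polynomial time and outputs a rational number $\hat\eta$. The inequality $\hat\eta\leq\eta_2(\mu,K)$ always holds, and
\begin{equation}
 \hat\eta\geq\eta_2(\mu,K)^{800}
\end{equation}
with probability at least $2/3$.
\end{thm}

\begin{proof}
Write $\eta=\eta_2(\mu,K)$ and $\lambda=\lambda(S)$. The cases $\lambda=0$ and $\lambda=1$ are recognized by rank computations, and in both $\eta=\lambda$. Assume that $0<\lambda<1$.

\emph{The algorithm.} For each pair $(m,r)$ of powers of two with
\begin{equation}
 1\leq m\leq\frac{1}{(1-\lambda)\mu_*},\qquad 2\leq r\leq\frac8\lambda,
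 \label{eq:range}
\end{equation}
carry out the following steps.
\begin{enumerate}
\item Compute a rational positive kernel $T$ with $\|T-S^m\|\leq\varepsilon_r\mu_*/4$.
\item For each $k\geq1$ with $r^{k+2}\leq\log n$, run the $(r,k)$-experiment for $T$ independently $\lceil2n\log n\rceil$ times. List all singletons and all level sets of the test densities obtained.
\item Evaluate $\rho_T(A)$ to within $\varepsilon_r/4$ for each listed set. Accept $(m,r)$ if a computed value exceeds $3\varepsilon_r/4$.
\end{enumerate}
Let $\eta'$ be the maximum of $\lambda$ and of the numbers $(\varepsilon_r/4)^{2/m}$ over the accepted pairs. Output a rational $\hat\eta$ with $(\eta')^{1.01}\leq\hat\eta\leq\eta'$.

\emph{The output is a lower bound.} If $(m,r)$ is accepted, then $\rho_T(A)>\varepsilon_r/2$ for some $A$. Parts (b) and (d) of Lemma~\ref{lem:basic} give $\varepsilon_r/4<\rho_{S^m}(A)\leq\eta^{m/2}$. Together with Eq.~\eqref{eq:basic}, this shows that $\eta'\leq\eta$.

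\emph{The output is large.} It suffices to prove that $\eta'\geq\eta^{750}$ with probability at least $2/3$. This is clear if $\lambda\geq\eta^2$. Otherwise, by Lemma~\ref{lem:basic}(a), densities with $D(f)\leq1$ have $\rho_S(f)\leq\sqrt\lambda<\eta$. By compactness there is then a density $f$ with $D(f)\geq1$ and $\rho_S(f)=\eta$. Choose powers of two as follows.
\begin{itemize}
\item If $\eta\leq1/2$, take $m=1$ and $4/\eta\leq r<8/\eta$.
\item If $\eta>1/2$, take $r=8$ and $1/4<m(1-\eta)\leq1/2$.
\end{itemize}
Since $\lambda\leq\eta\leq1-(1-\lambda)\mu_*$, this pair satisfies Eq.~\eqref{eq:range}. We claim that
\begin{equation}
 \frac2m\log\frac4{\varepsilon_r}\leq750\log\frac1\eta.
 \label{eq:value}
\end{equation}
Indeed, $\log4+25\log40<93.7$. In the first case the left-hand side is at most $187.4+50\log(1/\eta)$, and $\log(1/\eta)\geq\log2$. In the second case it is at most $8\cdot93.7\,(1-\eta)$.

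In both cases $\rho_{S^m}(f)\geq4/r$, by Lemma~\ref{lem:basic}(c). Hence $\rho_T(f)\geq3/r$ by Lemma~\ref{lem:basic}(b), and Corollary~\ref{cor:sets} applies. If $\lambda(T)>\varepsilon_r$, then $\lambda^m>\varepsilon_r/4$, and so $\eta'\geq\lambda\geq(\varepsilon_r/4)^{2/m}$. Otherwise $(m,r)$ is accepted with probability at least $1-e^{-2}$. Eq.~\eqref{eq:value} now gives the required bound.

\emph{Running time.} The numbers $\lambda$ and $1-\lambda$ are non-zero eigenvalues of rational matrices of polynomial bit size. So $\log(1/\lambda)$ and $\log(1/(1-\lambda))$ are polynomially bounded. The same is then true of $\log m$, of $\log r$, and of the number of pairs.

For step 1, take $T=S$ if $m=1$, and use repeated squaring otherwise. After every squaring but the last, round the current kernel $R$ as follows. Round the off-diagonal entries of the symmetric matrix $\mu(x)R(y|x)$ down to multiples of $2^{-b}$, and move the excess to the diagonal. The result is a self-adjoint Markov kernel within $2n2^{-b}/\mu_*$ of $R$ in operator norm. Squaring at most doubles the distance between two contractions. The final error is therefore at most $2mn2^{-b}/\mu_*$, and a polynomial $b$ suffices. The last squaring makes $T$ positive.

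In step 2, each tree has at most $4r^k\leq\log n$ vertices. It can be sampled exactly in expected polynomial time, and its test densities can be computed exactly. Step 3 and the final rounding need only polynomially many bits of precision.
\end{proof}

Taking the largest output of $t$ independent runs lowers the failure probability to $3^{-t}$. The proof also exhibits distributions for Eq.~\eqref{eq:def}. If a set $A$ causes $(m,r)$ to be accepted, then by the proof of Lemma~\ref{lem:basic}(d), one of the distributions $\mu(\cdot|A)S^j$ with $0\leq j<m$ has contraction ratio at least $(\varepsilon_r/4)^{2/m}$.

One might hope to do without branching, using only $\eta_{\chi^2}$ and the distributions $\delta_xS^j$ that determine the $L^2$ mixing time. The next example shows that these give no dimension-free guarantee.

\begin{exmp}
Let $\mu$ be uniform on $\{1,\dots,q\}\times\{0,1\}^q$, with $q\geq3$. Let $K$ keep each of the $q+1$ coordinates independently with probability $\lambda=1/\log q$, and erase it otherwise. Then $\eta_{\chi^2}(\mu,K)=\lambda$. For the density $f$ of any point mass,
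\[
 \log\ip{f}{S^jf}=\log\big(1+(q-1)\lambda^j\big)+q\log(1+\lambda^j),
\]
which lies between $q\lambda^j\log2$ and $2q\lambda^j$. So every $\delta_xS^j$ has contraction ratio at most $3\lambda$, which tends to $0$ as $q\to\infty$. On the other hand, fixing the first coordinate alone gives $\eta_2(\mu,K)\geq1-\log\log q/\log q$, which tends to $1$.
\end{exmp}

We now pass to other orders.

\begin{cor}\label{cor:alpha}
Let $1<\alpha<\infty$, and put $c_\alpha=\min\{1,1/(\alpha-1)\}$ and $C_\alpha=\max\{1,1/(\alpha-1)\}$. With probability at least $2/3$, the output of Theorem~\ref{thm:main} satisfies
\begin{equation}
 \frac{c_\alpha}{800}\,(1-\hat\eta)\leq1-\eta_\alpha(\mu,K)\leq C_\alpha\,(1-\hat\eta).
\end{equation}
\end{cor}
\begin{proof}
We omit $(\mu,K)$ from the notation. We claim that for $1<a\leq b<\infty$,
\begin{equation}
 \frac{a-1}{b-1}(1-\eta_a)\leq1-\eta_b\leq1-\eta_a.
 \label{eq:orders}
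\end{equation}
The second inequality is \cite[Theorem 1]{veg26}, which states that $\eta_\alpha(\mu,K)$ is non-decreasing in $\alpha\geq1$. For the first, let $f$ be a density and $\Lambda(t)=\log\ex f^t$. Jensen's inequality and the SDPI of order $a$, applied to the normalization of $f^{b/a}$, give
\[
 \log\ex_{\mu K}(K^*f)^b\leq\log\ex_{\mu K}\big(K^*(f^{b/a})\big)^a\leq\eta_a\Lambda(b)+(1-\eta_a)\,a\Lambda(b/a).
\]
Since $\Lambda$ is convex and $\Lambda(1)=0$, we have $a\Lambda(b/a)\leq\frac{b-a}{b-1}\Lambda(b)$. This proves Eq.~\eqref{eq:orders}. Hence $c_\alpha(1-\eta_2)\leq1-\eta_\alpha\leq C_\alpha(1-\eta_2)$. Finally, $\eta_2^{800}\leq\hat\eta\leq\eta_2$ implies $1-\eta_2\leq1-\hat\eta\leq800(1-\eta_2)$.
\end{proof}

Let $P$ be an irreducible Markov kernel on $\XX$ that is reversible with respect to $\mu$. Its Dirichlet form is $\EE(f)=\ip{f}{(I-P)f}$, and its log-Sobolev constant is
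\begin{equation}
 c_{\rm LS}(P):=\inf\frac{\EE(f)}{\ex\big[f^2\log(f^2/\|f\|_2^2)\big]},
\end{equation}
where the infimum is over non-constant $f\geq0$.

\begin{cor}\label{cor:lsi}
There are an absolute constant $C$ and a randomized algorithm with the following property. Given a finite irreducible reversible kernel $P$ with rational entries, it outputs in expected polynomial time a number $\hat c\geq c_{\rm LS}(P)$. With probability at least $2/3$, $\hat c\leq C\,c_{\rm LS}(P)$.
\end{cor}
\begin{proof}
Compute $\mu$ by linear algebra. Let $K$ map $x$ to the unordered set $\{x,x'\}$, where $x'\sim P(\cdot|x)$. By reversibility, $K^*$ returns a uniform element of this set, so $S=(I+P)/2$. For a density $f$ we then have $\ip{f}{Sf}=(1-y)\|f\|_2^2$, where $y=\EE(f)/(2\|f\|_2^2)$. Here $y\leq1/2$, because $\ip{f}{Pf}\geq0$. Since $y\leq-\log(1-y)\leq2y$ in this range,
\[
 \frac{c'}{2}\leq1-\eta_2(\mu,K)\leq c',\qquad c':=\inf_{f\neq1}\frac{\EE(f)}{\|f\|_2^2\,D(f)},
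\]
where the infimum is over densities. Jensen's inequality under the measure $f^2\mu/\|f\|_2^2$ gives $\ex[f^2\log(f^2/\|f\|_2^2)]\geq\|f\|_2^2D(f)$. Thus $c'\geq c_{\rm LS}(P)$.

For the converse we use the characterization of Hermon and Peres \cite{hp18}. It provides, for an absolute constant $C_0$, a set $A$ with $0<\mu(A)<1$ and a density $f$ supported on $A$ such that
\[
 \EE(f)\leq C_0\,c_{\rm LS}(P)\,\|f\|_2^2\log\frac1{\mu(A)}.
\]
By the Cauchy--Schwarz inequality, $D(f)\geq\log(1/\mu(A))$, so $c'\leq C_0\,c_{\rm LS}(P)$. The number $\hat c=2(1-\hat\eta)$ therefore has the stated properties with $C=1600\,C_0$.
\end{proof}

Two questions remain open. The factor in Corollary~\ref{cor:alpha} diverges as $\alpha\downarrow1$, so we obtain no comparable guarantee for the SDPI constant of relative entropy. We also do not know whether Theorem~\ref{thm:main} has a deterministic polynomial-time version. Enumerating all values of the leaves, instead of sampling them, gives the same guarantee deterministically at the cost of a factor $n^{O(\log n)}$ in the running time.

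\end{document}
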